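# FOLLOWING THE CENTRAL PATH OF A CONVEX QUADRATIC PROGRAM WITH RANDOM SIGNS IN NEARLY CUBIC EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

We study how much the scaled inverse Jacobian changes along the central path of a convex quadratic program with $n$ variables. The data are arbitrary, and the directions of the sign constraints are drawn uniformly among those for which a central path exists. The expected total variation of this matrix in the nuclear norm is shown to be at most $\pi n$. We also give a randomized updating scheme whose cost is governed by this variation instead of by the variation of the coordinates. Consequently, from a given point near the central path, the duality gap can be reduced by a factor $2^{O(L)}$ in an expected number of $n^3(\log nL)^{O(1)}$ operations on real numbers. The cost of finding the initial point is not included.

*Key Words:* Interior-point methods, convex quadratic programming, rank-one updates, sign-invariant model, nuclear norm, recursive preconditioning.

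## 1. Introduction

Monteiro and Adler [17] solve a convex quadratic programming (QP) problem with $n$ variables and size $L$ in $O(n^3L)$ arithmetic operations. The dominant cost is that of $O(nL)$ rank-one updates of an inverse matrix. As in Karmarkar [13] and Gonzaga [10], an update is made whenever a coordinate of the iterate has changed by a fixed factor. However, the Newton step depends on the inverse Jacobian *in the scale of the current iterate*, and this matrix can be almost still while all the coordinates move. How far does the scaled inverse travel? Can the work be charged to that distance?

We answer the first question in the sign-invariant model, where the data are arbitrary and only the directions of the inequalities are random. The average distance over the whole central path, measured in the nuclear norm, is at most $\pi n$ (Theorem 4.1). This order is attained.

We answer the second question with no assumption on the distribution of the data. Consider a subspace that undergoes diagonal rescalings, each of which is bounded or barely moves the subspace. Up to logarithmic factors, a randomized scheme maintains the projection onto it with $n^3$ operations for setting up, $n^2$ per step, and $n^2$ per unit of distance travelled by the projection (Theorem 5.1).

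The two answers combine to give an algorithm with expected cost $n^3(\log nL)^{O(1)}$ in the sign-invariant model, provided that a point near the central path is given (Theorem 6.1). On average, following the path therefore costs polylogarithmically many Gaussian eliminations. Fast matrix multiplication is not used.

For linear programming (LP), Anstreicher [4] saved a factor $\ln n$ in the worst-case bound $O(n^3L)$. Fast matrix multiplication with exponent $\omega$ gives bounds of about $n^\omega L$ for LP and QP [7, 16, 24]. Our average bound is smaller once $L$ exceeds $n^{3-\omega}$ by a power of $n$. The analyses of updating known to us charge the work to changes in the scaling, possibly weighted by leverage scores [15]. A recent preprint [25] announces a strongly polynomial bound for LP, of much higher degree.

The sign-invariant model comes from the study of pivoting. Adler [1] and Haimovich [11] proved that parametric simplex paths have linear average length. Adler and Megiddo [2] and Todd [22] bounded complete algorithms by $O(n^2)$ expected pivots, hence $O(n^4)$ operations. Dedieu, Malajovich and Shub [8] bounded the average total curvature of the LP central path, which does not by itself bound the work of an algorithm. The underlying algebraic curve is studied in [9, 12]. Allamigeon et al. [3] bound LP iterations by $O(\sqrt n\log n)$ times the total length of $n$ simplex paths. This gives $O(n^{2.5}\log n)$ iterations when all these lengths are linear. Much smaller iteration counts hold for particular well-conditioned distributions [5], whereas the present model allows arbitrary ill-conditioning.

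Section 2 describes the model, and Section 3 states the algorithm in terms of exact projections. Section 4 bounds the average variation and the average number of iterations. Section 5, which can be read independently, presents the updating scheme. Section 6 counts the operations, and Section 7 contains remarks.

## 2. Theoretical background

Let $A$ be a real $m\times n$ matrix of rank $m$, where $n\ge2$, and let $Q$ be symmetric positive semidefinite. For $\sigma\in\{\pm1\}^n$ consider

$$(\mathrm P_\sigma)\qquad \min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\quad \sigma_ix_i\ge0\ \ (i=1,\dots,n).$$

Define

$$\mathcal F=\{(x,z):\ Ax=b,\ \ -Qx+A^Ty+z=c\ \text{ for some }y\}.$$

Let $W_\sigma$ be the set of points of $\mathcal F$ with $\sigma_ix_i>0$ and $\sigma_iz_i>0$ for all $i$. The duality gap at such a point is $x^Tz$. Put $\Sigma=\{\sigma:W_\sigma\ne\emptyset\}$ and assume $\Sigma\neq\emptyset$. For $\sigma\in\Sigma$ and $\mu>0$, exactly one point of $W_\sigma$ satisfies

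$$x_iz_i=\mu,\qquad i=1,\dots,n\tag{2.1}$$

[17, Section 2]. These points form the central path of $(\mathrm P_\sigma)$. An *average* is always taken uniformly over $\Sigma$. No nondegeneracy is assumed.

We write $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. Scalar functions, products and quotients act on vectors componentwise. The Euclidean and spectral norms are denoted by $\|\cdot\|$. The nuclear norm, which is the sum of the singular values, is denoted by $\|\cdot\|_*$.

The linear space $\mathcal M$ parallel to $\mathcal F$ has dimension $n$, and

$$\xi^T\zeta'=\xi^TQ\xi'\qquad\text{for }(\xi,\zeta),(\xi',\zeta')\in\mathcal M.\tag{2.2}$$

Let the columns of $\binom{Y_1}{Y_2}$ be a basis of $\mathcal M$. The Jacobian of (2.1) on $\mathcal F$ is $ZY_1+XY_2$, and by (2.2) it is nonsingular when all $x_iz_i>0$. Its determinant and its *scaled inverse* are

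$$D(x,z)=\det(ZY_1+XY_2),\qquad G=ZY_1(ZY_1+XY_2)^{-1}.$$

Thus the Newton equation $Z\Delta x+X\Delta z=g$ has $Z\Delta x=Gg$.

If (2.1) holds with $\mu>0$, the scaled space $V=\{(\xi/x,\zeta/z):(\xi,\zeta)\in\mathcal M\}$ is the range of $\binom{G}{I-G}$. By (2.2), $G^T(I-G)$ is then symmetric positive semidefinite. Hence $G$ is symmetric with spectrum in $[0,1]$. Writing $G^\sigma$ for $G$ on the central path of $(\mathrm P_\sigma)$, we define

$$\operatorname{Var}(\sigma)=\int_0^\infty\|dG^\sigma/d\mu\|_*\,d\mu.$$

For subspaces with orthogonal projectors $P_V$ and $P_{V'}$, put $d(V,V')=\|P_V-P_{V'}\|_*$. When the dimensions agree, this equals $2\|(I-P_V)P_{V'}\|_*$, which is twice the sum of the sines of the principal angles. We have

$$d(V,\Lambda V)\le2\|\ln\Lambda\|_*,\qquad d(V,V')\le4\|G-G'\|_*.\tag{2.3}$$

The first inequality holds for any subspace and any positive diagonal $\Lambda$, because $P=P_{\Lambda^tV}$ has derivative $(I-P)(\ln\Lambda)P$ plus its transpose. The second holds for scaled spaces as above, because $\binom G{I-G}$ has no singular value below $1/\sqrt2$.

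The next result ties the $|\Sigma|$ central paths together. Related facts for generic data appear in [9, 12]. A proof is given in Appendix A.

**Proposition 2.1.** *Consider the solutions of* (2.1) *in the complexification of* $\mathcal F$.

(a) *For $\mu>0$, they are the $|\Sigma|$ real central points.*

(b) *For complex $\mu\ne0$, they satisfy $\|(x,z)\|\le C(1+|\mu|)$, where $C$ depends only on the data.*

(c) *Outside a finite set of values of $\mu$, they form $|\Sigma|$ distinct, locally holomorphic branches. If $f(x,z)$ is a polynomial of degree $k$, the product $\mathcal N_f(\mu)$ of its values on these branches is a polynomial of degree at most $k|\Sigma|$.*

An *operation* is an arithmetic operation or comparison of real numbers, an evaluation of $\exp$ or $\ln$, or the drawing of a uniform or Gaussian random number.

## 3. The algorithm

After changing signs of variables, we may describe the algorithm for $\sigma=e$. Its input consists of $(x^0,z^0)\in W_\sigma$ and numbers $\mu_0,\varepsilon>0$ and $L\ge2$ such that

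$$\|x^0z^0-\mu_0e\|\le0.1\mu_0,\qquad \ln(n\mu_0/\varepsilon)\le L.\tag{3.1}$$

The first condition is the one required in [17].

Write $\mu=\exp(-2s)$, and let $\lambda(s)=\ln x$ on the central path. Differentiating (2.1) gives

$$\lambda'(s)=-2Ge,\qquad\|\lambda'(s)\|\le2\sqrt n.\tag{3.2}$$

For any pair $(\lambda,s)$, put $\tilde x=\exp\lambda$ and $\tilde z=\mu/\tilde x$. Let $V(\lambda,s)$ be the scaled space at $(\tilde x,\tilde z)$. Every $(v_1,v_2)\in V(\lambda,s)$ has $v_1^Tv_2\ge0$, so that for every vector $p$,

$$\|(p,-p)-(v_1,v_2)\|^2\ge\|p\|^2+\|p-v_1+v_2\|^2\ge\|p\|^2.\tag{3.3}$$

Hence there is a unique *Newton vector* $p=p(\lambda,s)$ with

$$(\tilde x(e+p),\ \tilde z(e-p))\in\mathcal F.\tag{3.4}$$

This is the log-domain Newton step of Permenter [18]. We include the estimates that we need.

**Lemma 3.1.** *Let $u=\lambda(s)-\lambda$ and $p=p(\lambda,s)$. If $\|u\|\le1$, then $\|u-p\|\le\|u\|^2$. If $\|p\|\le0.11$, then $\|u\|\le1/4$.*

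**Proof.** The vector $(\exp u-e-p,\ \exp(-u)-e+p)$ lies in $V(\lambda,s)$. Therefore $\|\sinh u-p\|\le\|\cosh u-e\|$, and power series give the first claim.

Let $\kappa=\sum_i(\cosh u_i-1)$. Squaring the same inequality gives $\kappa\le p^T\sinh u\le\|p\|(\kappa^2+2\kappa)^{1/2}$. Thus $\|u\|^2\le2\kappa\le4\|p\|^2/(1-\|p\|^2)$, which gives the second claim. □

Fix a sufficiently large absolute constant $C_0$, and set

$$\ell=C_0\ln(nL),\quad r=\lceil10\ell\rceil,\quad\delta=\exp(-\ell),\quad\eta=\exp(-r^2),\quad h_0=\frac1{10\sqrt n}.$$

The notation $\tilde O$ hides powers of $\ell$. The algorithm uses three subroutines.

- *Evaluation* returns $\hat p$, the sum of $p(\lambda,s)$ and a random vector uniform in $[-\eta/n,\eta/n]^n$. The noise is needed in Section 6.
- *Centering* repeats $\lambda:=\lambda+\hat p$ a total of $r^2$ times. By Lemma 3.1, an error $\|u\|\le1/4$ remains at most $1/4$ and ends at most $2\eta$.
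- *Comparison* of $V$ and $V'$ draws a standard Gaussian vector $g$ and a number $\theta$ uniform in $[\delta,2\delta]$. It succeeds if $\|(P_V-P_{V'})g\|\le\theta$.

**Algorithm 3.1.**

*Step 0:* Set $s:=-\frac12\ln\mu_0$ and $\lambda:=\frac12\ln(\mu_0x^0/z^0)$. Center.

*Step 1:* If $n\exp(-2s)\le\varepsilon$, compute $p(\lambda,s)$ by Gaussian elimination, return the point (3.4), and stop.

*Step 2:* For $j=1,\dots,r$, center at $s+jh_0/r$, starting from $\lambda$. Let $q$ be the vector polynomial of degree at most $r$ that interpolates the results and has $q(s)=\lambda$.

*Step 3:* Examine each $h=h_0,2h_0,4h_0,\dots$ not exceeding $L$. Call $h$ *short* if $\|q(s+h)-\lambda\|_\infty+2h\le1$. If $h$ is not short, compare $V(\lambda,s)$ with $V(q(s+h),s+h)$, and reject $h$ if the comparison fails. Accept a remaining $h$ if evaluation at $(q(s+h),s+h)$ gives $\|\hat p\|\le0.1$.

*Step 4:* For the largest accepted $h$, set $(\lambda,s):=(q(s+h),s+h)$. Center, and go to Step 1.

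Every centering starts with error at most $1/4$. In Step 0, put $v=(x^0z^0/\mu_0)^{1/2}-e$. Then $(v-p,v+p)\in V(\lambda,s)$, so $\|p\|\le\|v\|\le0.1$ and Lemma 3.1 applies. In Step 2 the claim follows from (3.2), and in Step 4 from Lemma 3.1.

The step $h_0$ is always short and accepted. Hence there are $O(\sqrt nL)$ iterations. The returned point lies in $W_\sigma$ and has gap $\mu(n-\|p\|^2)\le\varepsilon$.

## 4. Convergence results

The main result of this section is the following.

**Theorem 4.1.** (a) *The average of $\operatorname{Var}(\sigma)$ is at most $\pi n$.*

(b) *There are numbers $K_\sigma$, with average $O(n\ell^5)$, such that the following holds for each $\sigma\in\Sigma$ and each input satisfying* (3.1). *With probability at least $1-\exp(-\ell/2)$, Algorithm* 3.1 *makes at most $K_\sigma$ iterations, and every successful comparison has $d(V,V')\le(2n)^{-2}$.*

Part (a) is a matrix analogue of the classical bound on the length of a rational curve by its degree (cf. [21]). Part (b) requires two lemmas.

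For $H>0$, a *cell* of size $H$ is an interval $[s_0,s_0+H]$ with $s_0\in H\mathbb Z$. We use the variable $t=\exp(-s)=\sqrt\mu$ and associate with the cell the region

$$\Omega=\{\exp(-s):\ |\operatorname{Re}s-s_0|<8H,\ \ |\operatorname{Im}s|<8H\}.$$

This is an annular sector or an annulus.

By Schottky's theorem, there is an absolute constant $C_1$ with the following property. If $f$ is holomorphic in a disc, omits the values $\pm i$, and has modulus at most $1$ at the center, then $|f|\le C_1$ on the closed concentric disc of half the radius.

Call the cell *regular* for $\sigma$ if $G^\sigma$ extends to a holomorphic function of $t\in\Omega$ whose entries have modulus at most $C_1n^2$ on the rectangle

$$|\operatorname{Re}s-s_0|\le4H,\qquad|\operatorname{Im}s|\le2H.\tag{4.1}$$

**Lemma 4.1.** *For every $H>0$, the average number of irregular cells of size $H$ is $O(n)$.*

**Proof.** Let $(x,z)$ and $(x',z')$ be distinct complex solutions for the same $\mu$. Then $Z'(x-x')+X(z-z')=0$, so the Jacobian with mixed arguments is singular:

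$$D(x,z')=0.$$

Consider a cycle of $k$ branches at a point $t^*\ne0$, parametrized holomorphically by $t=t^*+w^k$. The function $D(x(w),z(w'))$ vanishes on the $k-1$ lines on which $w'/w$ is a nontrivial $k$th root of unity. It therefore vanishes to order at least $k-1$ at the origin. So $D$ vanishes at the center of every cycle with $k\ge2$. Moreover, each cycle at whose center $D$ vanishes contributes at least $\max(1,k-1)\ge k/2$ to the order of $\mathcal N_D(t^2)$ at $t^*$.

Fix a cell, and let $n_D$ be the number of zeros of $\mathcal N_D(t^2)$ in $\Omega$, with multiplicity. The upper half of $\Omega$ is simply connected. Join a base point near the positive axis by disjoint paths to the exceptional points in this half, including the zeros of $\mathcal N_D(t^2)$. All but at most $2n_D$ branches reach a point with $D\ne0$ along every path. Such a branch is fixed by the loops around all these points, so it is holomorphic in the upper half, with $D\neq0$. By Proposition 2.1(a) it is analytic and real at the real points of $\Omega$. By reflection it extends to all of $\Omega$.

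Now let $\Theta$ be a uniformly random $n\times n$ matrix of signs, and put $f=n^{-2}\sum_{j,k}\Theta_{jk}G_{jk}$. On central paths, $f$ is real and $|f|\le1$. The function $f_\Theta=D^2(1+f^2)$ is a polynomial of degree at most $2n$ in $(x,z)$, and it is positive on central paths. Let $n_\Theta$ be the number of zeros of $\mathcal N_{f_\Theta}(t^2)$ in $\Omega$.

Suppose that on one of the extended branches an entry of $G$ exceeds $C_1n^2$ in modulus at a point $s$ of (4.1). Then $|f(s)|>C_1$ with probability at least $1/2$. In that event, Schottky's theorem on the disc with center $\operatorname{Re}s$ and radius $4H$ shows that $f$ takes a value $\pm i$. The branch then contributes at least $1$ to $n_\Theta$.

The cell is therefore irregular for at most $2n_D+2\,\mathbb E\,n_\Theta$ vectors $\sigma$. Each $t$ belongs to the regions of at most $16$ cells. The polynomials $\mathcal N_D(t^2)$ and $\mathcal N_{f_\Theta}(t^2)$ are nonzero and have degrees at most $2n|\Sigma|$ and $4n|\Sigma|$. Summing over the cells gives at most $192n|\Sigma|$. □

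**Lemma 4.2.** *Suppose that $h$ is examined in Step* 3 *and that $s$ lies in a regular cell of size $H=r^4h$. Then evaluation at $(q(s+h),s+h)$ gives $\|\hat p\|\le0.1$. Moreover, either $h$ is short or the two spaces compared are at distance at most $\delta^2$.*

**Proof.** By (3.2) and Cauchy's estimate, $\|\lambda^{(r+1)}\|_\infty=O(n^3r!\,(2H)^{-r})$ on $[s,s+H]$. The interpolated values have error at most $2\eta$. Lagrange's formula therefore gives, on this interval,

$$\|q(\cdot)-\lambda(\cdot)\|_\infty\le O(n^3H2^{-r})+2\eta(r+1)(rH/h_0)^r\le\delta^3.\tag{4.2}$$

The first claim follows from Lemma 3.1.

Suppose that $H\le r$. For central points with parameters $\mu'\le\mu$, the inequality $(x-x')^T(z-z')\ge0$ gives $\sum_i(x_i'/x_i+z_i'/z_i)\le2n$. Thus $\lambda_i(\cdot)$ differs from $\lambda_i(s)$ by at most $\ln2n+2H\le3r$ on $[s,s+H]$. By (4.2) and Markov's inequality for polynomials, $|q_i'|\le8r^3/H$ there. Hence

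$$\|q(s+h)-\lambda\|_\infty+2h\le8/r+2/r^3\le1,$$

and $h$ is short.

Suppose that $H>r$. Then the image of (4.1) is a full annulus. Cauchy's estimates for Laurent coefficients show that, on $[s_0,s_0+2H]$, every entry of $G$ is within $O(n^2\exp(-2H))$ of a constant. By (2.3) and (4.2), the distance between the two spaces is $O(n^4\exp(-2r)+n\delta^3)$, which is at most $\delta^2$. □

**Proof of Theorem 4.1.** (a) Put $C_\pm=ZY_1\pm iXY_2$ and $U=C_-C_+^{-1}$. On a central path, $U=\bar EE^{-1}$ with $E=G+i(I-G)$. Hence $U$ is unitary and $dU=2iE^{-1}(dG)E^{-1}$. Since $\|E\|\le1$,

$$\|dG\|_*\le\tfrac12\|dU\|_*.\tag{4.3}$$

For complex $(x,z)$ define

$$\varphi(x,z)=\max_{0\le j\le n}\ \ln\big\|\det(C_+)\,{\wedge^j}U\big\|,$$

where $\wedge^j$ is the $j$th exterior power. The entries of $\det(C_+)\wedge^jU$ are, up to sign, $n\times n$ minors of $\binom{C_+}{C_-}$. They are therefore polynomials of degree at most $n$, and $\varphi$ is plurisubharmonic. Where $C_+$ is invertible,

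$$\varphi=\ln|\det C_+|+\sum_j\max\{0,\ln s_j(U)\},$$

with $s_j(U)$ the singular values of $U$.

Let $\Phi(\mu)$ be the sum of $\varphi$ over all branches. By Proposition 2.1, $\Phi$ is subharmonic outside a finite set and locally bounded above. It thus extends to a subharmonic function on $\mathbb C$, with $\Phi(\mu)\le n|\Sigma|\ln(1+|\mu|)+O(1)$. By Jensen's formula, its Laplacian is a positive measure of mass at most $2\pi n|\Sigma|$.

We compute the mass on the positive axis. For $\mu>0$, the matrix $iU^{-1}U'$ is Hermitian, and its eigenvalues $\alpha_j$ satisfy $\sum_j|\alpha_j|=\|U'\|_*$. The singular values of $U(\mu+iy)$ are $1+y\alpha_j+O(y^2)$, locally uniformly in $\mu$. Up to a harmonic function, $\Phi(\mu+iy)$ therefore equals

$$\max(y,0)\,b_+(\mu)+\max(-y,0)\,b_-(\mu)+O(y^2),\qquad b_++b_-=\sum_\sigma\|U'\|_*.$$

Apply the Laplacian to $\psi_1(\mu)\psi_2(y/\tau)$, where $\psi_1,\psi_2$ are smooth compactly supported functions with values in $[0,1]$, $\psi_1$ is supported in $(0,\infty)$, and $\psi_2(0)=1$. As $\tau\to0$, the result tends to $\int\psi_1(b_++b_-)\,d\mu$. Hence $\sum_\sigma\int_0^\infty\|U'\|_*\,d\mu\le2\pi n|\Sigma|$, and (4.3) proves (a).

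(b) For a nonzero matrix $M$ and a standard Gaussian vector $g$,

$$\Pr(\|Mg\|\le2\delta)\le2\delta/\|M\|.\tag{4.4}$$

So a comparison with $d>(2n)^{-2}$ succeeds with probability $O(n^3\delta)$. A comparison with $d\le\delta^2$ fails with probability $O(\sqrt n\,\delta)$. There are $O(\sqrt nL\ell)$ comparisons, so with probability at least $1-\exp(-\ell/2)$ neither event ever occurs.

Suppose that an iteration other than the last takes the step $h$. Then $2h\le L$, and $2h$ was rejected. By Lemma 4.2, the iteration starts in an irregular cell of size $2r^4h$. At most $2r^4+1$ iterations with step $h$ start in one such cell. Define $K_\sigma$ to be one plus $2r^4+1$ times the number of irregular cells of these $O(\ell)$ sizes. By Lemma 4.1, its average is $O(n\ell^5)$. □

## 5. An updating scheme that follows the subspace

Inverting a matrix at each iteration would cost $\tilde O(n^4)$ operations on average. In this section we show how to pay only for the motion of the subspace.

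A *projector onto* $V\subseteq\mathbb R^\nu$ is an idempotent matrix with range $V$, not necessarily symmetric. A *product* with a matrix means the multiplication of a vector by that matrix or its transpose. A positive diagonal matrix $\Lambda$ is *admissible* if

$$\|\ln\Lambda\|\le2\qquad\text{or}\qquad d(V,\Lambda V)\le\nu^{-2}.$$

The scheme holds a subspace $V$, given initially by a basis, and serves two requests.

- $\mathrm{Move}(\Lambda)$, for admissible $\Lambda$, replaces $V$ by $\Lambda V$.
- $\mathrm{Try}(\Lambda)$, for any positive diagonal $\Lambda$, leaves $V$ unchanged. It returns a procedure for products with a projector $\Pi$ onto $\Lambda V$.

In this section $\ell$ is any number that is at least $\ln\nu$ and exceeds a suitable absolute constant.

**Theorem 5.1.** *There is a randomized scheme such that, for any sequence of $K\le\exp\ell$ requests fixed in advance, the following holds with probability at least $1-\exp(-\ell)$.*

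(a) *Each product with a returned projector costs $\tilde O(\nu^2)$ operations. If $\Lambda$ is admissible, then $\|\Pi-P_{\Lambda V}\|\le1$.*

(b) *The number of operations for setting up and serving all requests is*

$$\tilde O\Big(\nu^2\Big(\nu+K+\sum_{\rm moves}d(V,\Lambda V)\Big)\Big).$$

The scheme reduces projection onto $V$ to projection onto a much smaller *minor* of $V$, and recurses. The reduction commutes with diagonal rescaling, so rescaling alone does not make it obsolete. The minor may move faster than $V$, but its smaller size more than compensates for this.

Several ingredients are borrowed: recursive preconditioning as in Laplacian solvers [14], determinant-increasing local search as in basis preconditioning [19], reweighting before uniform sampling [6], and random estimation of the diagonal of a projector [20].

**Lemma 5.1.** *Let $\Pi$ be a projector onto $V$, and let $\kappa\ge2$ and $0<\tau\le1$. There is a projector $\Pi'$ onto $V$ whose products take $O(\kappa\ln(\kappa/\tau))$ products with $\Pi$ and as many vector operations. If $\|\Pi\|\le\kappa$, then $\|\Pi'-P_V\|\le\tau$.*

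**Proof.** Take a scaled Chebyshev polynomial $f$ of degree $O(\kappa\ln(\kappa/\tau))$, with $f(0)=1$ and $|f|\le\tau/\kappa$ on $[1,\kappa^2]$. Put

$$\Pi'=I-f(\Pi\Pi^T)(I-\Pi).$$

Since $\Pi\Pi^T$ vanishes on $V^\perp$, we have $\Pi'=P_V+f(\Pi\Pi^T)(\Pi-P_V)$. This is a projector onto $V$. If $\|\Pi\|\le\kappa$, then $\|\Pi-P_V\|\le\kappa$, and the spectrum of $\Pi\Pi^T$ on $V$ lies in $[1,\kappa^2]$. □

We call this *refining* $\Pi$. Now set

$$a=\ell^3,\qquad\rho=\ell^2a^{-4},\qquad\beta=\tfrac12\ell^2a^6,\qquad\text{so that}\quad\beta\rho^2=\tfrac12.$$

Give each coordinate a *label* $\chi_i=\pm1$, and put $F=\operatorname{diag}(a^{\chi_i})$. With $P=P_{F^2V}$, define the *defect* of coordinate $i$ by

$$\tau_i=P_{ii}\ \text{ if }\chi_i=-1,\qquad\tau_i=1-P_{ii}\ \text{ if }\chi_i=1.$$

Let the columns of $Y$ be an orthonormal basis of $V$, and define

$$\Psi(V,\chi)=\ln\det(Y^TF^4Y)-\ln\det F^2.$$

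**Lemma 5.2.** *We have $|\Psi|\le6\nu\ln a$. Reversing label $i$ increases $\Psi$ by at least $\ln(a^4\tau_i)$. If $V$ and $V'$ have equal dimensions, or one is a hyperplane in the other, then*

$$|\Psi(V,\chi)-\Psi(V',\chi)|\le2a^4d(V,V').$$

**Proof.** The first claim follows from $a^{-1}I\preceq F\preceq aI$. By the rank-one determinant formula, either kind of reversal multiplies $\exp\Psi$ by $a^4\tau_i+a^{-4}(1-\tau_i)$.

If the dimensions agree, rotate $V$ into $V'$ through the principal angles in unit time. Then $\|\dot Y\|_*\le\frac\pi4d(V,V')$ and

$$\dot\Psi=2\operatorname{tr}\big[(F^2Y)^+F^2\dot Y\big],\qquad\|(F^2Y)^+F^2\|\le a^4,$$

where $+$ denotes the pseudoinverse. In the hyperplane case, $d=1$ and the determinant changes by a factor in $[a^{-4},a^4]$. □

Let $R$ be a set of coordinates. Split the remaining coordinates into $B$, with label $1$, and $N$, with label $-1$. The *minor* and its orthogonal complement are

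$$V^\flat=\{(Fv)_R:\ v\in V,\ v_B=0\},\qquad(V^\flat)^\perp=\{(F^{-1}u)_R:\ u\in V^\perp,\ u_N=0\}.$$

Say that $V$ is *$\gamma$-sound* if

$$\|v\|\le\gamma\big(a^4\|v_B\|+a^3\|(Fv)_R\|\big)\qquad(v\in V),\tag{5.1}$$

$$\|u\|\le\gamma\big(a^4\|u_N\|+a^3\|(F^{-1}u)_R\|\big)\qquad(u\in V^\perp).\tag{5.2}$$

**Lemma 5.3.** *Suppose that all defects are at most $14a^{-4}$. If $R$ contains each coordinate independently with probability $\rho$, then $V$ is $\sqrt2$-sound with probability $1-\exp(-\Omega(\ell^2))$.*

**Proof.** We use the matrix Chernoff bound [23]. Suppose independent positive semidefinite matrices of order at most $\nu$ have norms at most $\alpha$ and expectations summing to $I$. Then their sum is $\succeq I/2$, except with probability at most $\nu\exp(-1/(8\alpha))$.

Let $y_i^T$ be the rows of an orthonormal basis matrix of $F^2V$. Apply the bound to

$$\sum_{\chi_i=1}y_iy_i^T+\rho^{-1}\sum_{i\in R,\ \chi_i=-1}y_iy_i^T,$$

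splitting the deterministic sum into small pieces. We may take $\alpha=14/\ell^2$. Since $\rho a^4\ge1$, we obtain, for all $v\in V$,

$$\tfrac12a^{-4}\|v\|^2\le\tfrac12\|F^2v\|^2\le a^4\|v_B\|^2+a^2\|(Fv)_R\|^2.$$

This gives (5.1). The pair $(V^\perp,-\chi)$ has the same defects, and the same argument gives (5.2). □

A *basic set* is a set $S$ of coordinates for which $v\mapsto v_S$ is a bijection from $V$ to $\mathbb R^S$. Its *tableau* is the projector $T$ onto $V$ with $(Tg)_S=g_S$ for all $g$. Give the coordinates in $B,R,N$ the weights $2,1,0$. We always use a basic set of maximum weight.

By matroid exchange, maximality means that $T_{ji}=0$ whenever $j$ is heavier than $i$. It follows that $(FTF^{-1})_{RR}$ is a tableau of $V^\flat$. Under a rescaling, $S$ stays the same, $T$ becomes $\Lambda T\Lambda^{-1}$, and $V^\flat$ becomes $\Lambda_{RR}V^\flat$.

**Lemma 5.4.** *Let $\Pi^\flat$ be a projector onto $V^\flat$, padded with zeros outside $R$. Then*

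$$\Pi=T+TF^{-1}\Pi^\flat F(I-T)\tag{5.3}$$

*is a projector onto $V$. Suppose in addition that $V$ is $\gamma$-sound, with $\gamma\ge1$.*

(a) *If $\|\Pi^\flat-P_{V^\flat}\|\le1$, then $\|\Pi\|\le3\gamma^2a^6$.*

(b) *If $V'=\Lambda V$ is $\gamma$-sound for the same labels, then $d(V^\flat,V'^\flat)\le\gamma^2a^6d(V,V')$.*

**Proof.** The matrix (5.3) maps into $V$ and fixes $V$, so it is a projector onto $V$.

(a) By (5.2), $V$ maps onto $\mathbb R^B$. By (5.1), it maps injectively into $\mathbb R^{B\cup R}$. Hence $B\subseteq S\subseteq B\cup R$. In particular, $TF^{-1}$ lifts a vector of $V^\flat$ to the vector of $V$ that defines it.

Let $v=\Pi g$ and $y=(F(g-Tg))_R$. Then $v_B=g_B$ and $(F(g-v))_R=(I-\Pi^\flat)y$. For $u\in V^\perp$ with $u_N=0$,

$$(F^{-1}u)_R^T\,y=u^T(g-Tg)=u^Tg.$$

By (5.2), the distance from $y$ to $V^\flat$ is at most $\gamma a^3\|g\|$. Since $\|I-\Pi^\flat\|\le2$, we get $\|(Fv)_R\|\le(a+2\gamma a^3)\|g\|$. Now (5.1) gives (a).

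(b) Lift vectors of $V'^\flat$ to vectors of $V'$ vanishing on $B$. Lift vectors of $(V^\flat)^\perp$ to vectors of $V^\perp$ vanishing on $N$. Both lifts are linear maps of norm at most $\gamma a^3$, and together they preserve the inner product of such a pair. So $(I-P_{V^\flat})P_{V'^\flat}$ is obtained from $(I-P_V)P_{V'}$ by multiplying on each side by a matrix of norm at most $\gamma a^3$. □

We now build the recursion. Let $J\ge0$ be the largest integer with $\nu\rho^J\ge1$. Then $\beta^J\le\nu^2$. Put $E_0=\{1,\dots,\nu\}$, and let $E_{j+1}$ contain each element of $E_j$ independently with probability $\rho$. These sets never change. Except with probability $\exp(-\Omega(\ell^2))$,

$$|E_j|\le\ell^2\nu\rho^j\quad(0\le j\le J),\qquad\text{and so}\quad|E_J|=\tilde O(1).\tag{5.4}$$

Level $j$ holds a subspace $V_j\subseteq\mathbb R^{E_j}$ and a tableau, with $V_0=V$. For $j<J$ it also holds labels, and $V_{j+1}=V_j^\flat$ with $R=E_{j+1}$. Such a level is *settled* if $V_j$ is $\sqrt2$-sound.

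Let $\Pi_J=P_{V_J}$, computed directly. For $j<J$, obtain $\Pi_j$ by applying (5.3) to $\Pi_{j+1}$ and refining with $\kappa=3\cdot100^2a^6$ and $\tau=1$. Each $\Pi_j$ is a projector onto $V_j$. If levels $j,\dots,J-1$ are $100$-sound, induction gives $\|\Pi_j-P_{V_j}\|\le1$.

The cost $c_j$ of a product with $\Pi_j$ satisfies

$$c_j\le O(a^6\ln a)\,(|E_j|^2+c_{j+1})\le\beta(|E_j|^2+c_{j+1}).$$

Since $\beta\rho^2=1/2$, (5.4) gives

$$c_j=\tilde O(\nu^2\rho^{2j}).\tag{5.5}$$

Call a rescaling *admissible at level $j$* if $\|\ln\Lambda\|\le2$ or $d(V_j,\Lambda V_j)\le\beta^j\nu^{-2}$.

**Lemma 5.5.** *Let levels $j,\dots,J-1$ be settled, and let $\Lambda$ be admissible at level $j$. Then its restrictions are admissible at all deeper levels. After the rescaling, with unchanged labels, levels $j,\dots,J-1$ are $100$-sound.*

**Proof.** If $\|\ln\Lambda\|\le2$, the constant in (5.1) and (5.2) becomes at most $\sqrt2\exp4<100$ at each level.

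Otherwise, for $j<J$ we have $d\le1/\beta\le a^{-4}/8$. A unit vector of the new space, or of its complement, is within $d$ of the corresponding old space. The parentheses in (5.1) and (5.2) are $2a^4$-Lipschitz. So the new space is $3$-sound. By Lemma 5.4(b), the distance at level $j+1$ is at most $\beta d$, and we continue by induction. □

To serve $\mathrm{Try}(\Lambda)$, rescale copies of all tableaux and return the resulting $\Pi_0$. If all levels are settled, this has the properties in Theorem 5.1(a).

A level may receive two kinds of *change*. The first is an admissible rescaling. The second is an *elementary* change, in which either $V_j$ or $V_j^\perp$ is enlarged by one given vector. A move is a change at level $0$. To set up, start from the zero subspace with all labels $-1$, and insert the given basis vectors by elementary changes. Level $J$ only updates its tableau. The other levels proceed as follows.

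**Updating scheme 5.1** (change from $V_j$ to $V_j'$).

*Step 1: Form a temporary projector onto $V_j'$.* For a rescaling, use $\Pi_j$ with rescaled copies of the tableaux. If $V_j$ is enlarged by $g$, put $g'=(I-\Pi_j)g$ and use

$$\Pi_j+\frac{g'g'^T}{\|g'\|^2}(I-\Pi_j).$$

If $V_j^\perp$ is enlarged, apply this formula to the projector $I-\Pi_j^T$ onto $V_j^\perp$, and pass back to the complement in the same way. In each case the result has norm at most $4$.

*Step 2: Find new labels.* Work on a copy of the labels, and repeat the following *test*.

Let $P=P_{F^2V_j'}$. Draw $\lceil\ell^2\rceil$ standard Gaussian vectors $g$. Let $\hat\tau_i$ be the sample mean of $(Pg)_i^2$ if $\chi_i=-1$, and of $(g-Pg)_i^2$ if $\chi_i=1$. Draw $\theta$ uniformly from $[6a^{-4},7a^{-4}]$. Reverse the first label with $\hat\tau_i>\theta$. If there is none, go to Step 3.

For products with $P$, conjugate the temporary projector by $F^2$ and refine it to error $\exp(-\ell^2)$.

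*Step 3: Update the tableau.* First replace $V_j$ by $V_j'$ under the old labels. Then carry out the reversals one at a time. After each of these events, restore maximum weight by pivoting, and pass the resulting change of the minor to level $j+1$.

*End of scheme.*

Each event in Step 3 takes $O(|E_j|^2)$ operations at level $j$. Indeed, enlarging $V_j$ by $g$ changes $T$ to

$$T+g'e_i^T(I-T)/g_i',$$

where $g'=(I-T)g$, $g_i'\ne0$, and $e_i$ is the $i$th unit vector. Enlarging $V_j^\perp$ is the same operation on its tableau $I-T^T$. An event changes both the current weight and the maximum weight by at most $2$. So at most four improving pivots are needed, each of which is a rank-one update.

The changes passed down are as follows.

- A rescaling passes down a rescaling, which is admissible by Lemma 5.5.
- An elementary change, or a reversal outside $R$, passes down at most one elementary change. This is immediate from the definition of $V^\flat$.
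- A reversal at $i\in R$ rescales one coordinate of the minor. This amounts to at most two elementary changes: intersect with $\{v_i=0\}$, then enlarge.

The vector that describes an enlargement is obtained, with probability one, by applying the new tableau of the minor or of its complement to a Gaussian vector.

**Proof of Theorem 5.1.** First consider an ideal run, in which the tests use the exact matrix $P$. Each level has its own random numbers. The sequence of subspaces and labels at level $j$ is then independent of the choice of $E_{j+1}$ within $E_j$.

Call it a *failure* if (5.4) is false, if some estimate $\hat\tau_i$ is not within a factor $2$ of $\tau_i$, or if a level is not settled after processing a change. Each $\hat\tau_i$ is $\tau_i$ times a normalized chi-square variable, so a test fails with probability $\exp(-\Omega(\ell^2))$. After an accurate final test, all defects are at most $14a^{-4}$. By independence and Lemma 5.3, the level is then settled, except with probability $\exp(-\Omega(\ell^2))$.

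We count the events up to the first failure. Let $M_j$ be the sum of $1+d(V_j,V_j')$ over the changes at level $j$, and let $f_j$ be the number of reversals there. A reversed label has $\tau_i\ge3a^{-4}$, so the reversal increases $\Psi$ by more than $1$. Lemma 5.2 gives

$$f_j\le2a^4M_j+12\nu\ln a.$$

By Lemmas 5.4(b) and 5.5 and the list above,

$$M_{j+1}\le100^2a^6M_j+4f_j.$$

Hence $M_{j+1}+\nu\le\beta(M_j+\nu)$, and

$$M_j+\nu\le\beta^j(M_0+\nu).\tag{5.6}$$

Since $\beta^J\le\nu^2$ and every distance is at most $\nu$, there are $\exp(O(\ell))$ events. A union bound shows that a failure occurs with probability $\exp(-\Omega(\ell^2))$.

The actual run can depart from a failure-free ideal run only when a threshold $\theta$ separates an exact estimate from its computed value. This has probability $O(\nu^2a^4\exp(-\ell^2))$ per test. So, with probability at least $1-\exp(-\ell)$, the two runs agree and there is no failure. Part (a) follows from (5.5) and Lemma 5.5.

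By (5.5), each change or reversal costs $\tilde O(\nu^2\rho^{2j})$ operations at level $j$, not counting the changes passed down. By (5.6), the total is

$$\tilde O\Big(\nu^2(M_0+\nu)\sum_j(\beta\rho^2)^j\Big)=\tilde O\big(\nu^2(M_0+\nu)\big).$$

Finally, $M_0\le2\nu+K+\sum_{\rm moves}d(V,\Lambda V)$, and each Try costs $\tilde O(\nu^2)$. This proves (b). □

## 6. The total number of operations

We now run Algorithm 3.1 on top of the updating scheme, with $\nu=2n$.

**Theorem 6.1.** *There is a randomized algorithm with the following properties. Given $(\mathrm P_\sigma)$ and an input satisfying* (3.1), *it always returns a point of $W_\sigma$ with gap at most $\varepsilon$, in $O(n^3L)$ operations.*

*Fix the data and $L$, and let such an input be chosen arbitrarily for each $\sigma\in\Sigma$. Then the expected number of operations, over uniform $\sigma\in\Sigma$ and the algorithm's random choices, is $n^3(\log nL)^{O(1)}$.*

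**Proof.** The scheme holds $V(\lambda,s)$ for the current iterate. We move it after the centerings in Steps 0 and 4. If the step taken in Step 4 is not short, we also move it just before centering. All other spaces are reached by Try requests.

Consider first a run of Algorithm 3.1 with exact projections, for which the conclusion of Theorem 4.1(b) holds. Every move, and every Try used for an evaluation, is admissible. Indeed, either its rescaling has $\|\ln\Lambda\|\le3/2$, or it has passed a comparison.

By (2.3), the moves of one iteration have total distance at most $4\|G^\sigma(s+h)-G^\sigma(s)\|_*+O(1)$. The move in Step 0 has distance $O(n)$. There are $\tilde O(K_\sigma)$ requests, and never more than $\exp(\ell/4)$. By Theorem 5.1, serving them costs

$$\tilde O\big(n^2(n+K_\sigma+\operatorname{Var}(\sigma))\big).\tag{6.1}$$

Next we implement the subroutines. Let $\Pi$ be a projector onto $V=V(\lambda,s)$ with $\|\Pi-P_V\|\le1$. By (3.4), the Newton vector solves the consistent system

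$$(I-\Pi)\binom p{-p}=(I-\Pi)\binom{x^0/\tilde x-e}{z^0/\tilde z-e}.$$

By (3.3), the map applied to $p$ has singular values in $[1,2\sqrt2]$. Gradient descent from zero on the squared residual therefore finds $p$ with relative error $\eta^2$, using $O(r^2)$ products.

If $\|p\|\le1$, the added noise makes the computed and exact distributions of $\hat p$ differ by $O(n^2\eta)$ in total variation. If $\|p\|>1$, the evaluation belongs to Step 3, and both versions reject the step and discard $\hat p$. Using noise to hide the random choices of a solver is a device of Lee and Sidford [15].

For a comparison, refine the two returned projectors with $\kappa=2$ and $\tau=\eta$. Use the results $\Pi,\Pi'$ in place of $P_V,P_{V'}$. If $d(V,V')\le\nu^{-2}$, both are accurate, and the outcome changes with probability $O(\sqrt n\,\eta/\delta)$. Otherwise they are still projectors onto $V$ and $V'$, so

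$$\|\Pi-\Pi'\|\ge\max_{v\in V,\ \|v\|=1}\operatorname{dist}(v,V')=\|P_V-P_{V'}\|>\nu^{-3}.$$

By (4.4), both the computed and the exact comparison then fail, except with probability $O(n^3\delta)$.

The exact run is independent of the scheme's random choices, so Theorem 5.1 applies to its requests. By the estimates above, we may couple the implemented run with the exact run, one subroutine call at a time. With probability at least $1-\exp(-\ell/3)\ge1-1/L$, the runs agree and the conclusions of Theorems 4.1(b) and 5.1 hold. In that event the total work, including the subroutines and Step 1, is bounded by (6.1). By Theorem 4.1, the average of (6.1) is $\tilde O(n^3)$.

Finally, interleave this computation with the $O(n^3L)$ algorithm of [17], started from the same point. Return the first output verified to lie in $W_\sigma$ and to have gap at most $\varepsilon$. The exceptional event adds $O(n^3)$ to the expected cost. □

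**Corollary 6.1.** *Let the data be integral, of size $L$ in the sense of* [17]. *Suppose that for each $\sigma\in\Sigma$ a point satisfying the first condition of* (3.1) *is given, with $\mu_0=2^{O(L)}$. Then an exact optimal solution of $(\mathrm P_\sigma)$, for uniform $\sigma\in\Sigma$, can be found in an expected number of $n^3(\log nL)^{O(1)}$ operations.*

**Proof.** The size does not depend on $\sigma$. By [17, Proposition 4.2], an interior feasible point with a suitable gap $2^{-O(L)}$ can be converted to an optimal solution in $O(n^3)$ operations. Apply Theorem 6.1. □

## 7. Remarks

The order of Theorem 4.1(a) cannot be improved. Take $m=0$, $Q=I$ and $c=e$. Then $G^\sigma$ is diagonal, with entries $\frac12+\frac12\sigma_i(1+4\mu)^{-1/2}$. Hence $\operatorname{Var}(\sigma)=n/2$ for every $\sigma$. In the same example, one of $|x_i|$ and $|z_i|$ decreases like $\mu$ for every $i$. The coordinatewise scheme of [17] thus makes $\Omega(nL)$ updates between $\mu=1$ and $\mu=2^{-L}$, whatever the signs.

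Theorem 5.1 is a worst-case statement. For $K$ steps with $\|\ln\Lambda\|_*=O(\sqrt n)$, as in [17], inequality (2.3) bounds the total distance by $O(\sqrt nK)$. Up to logarithmic factors, this recovers the cost of coordinatewise updating. The gain arises when the subspace moves less than its scaling does.

Theorem 6.1 needs an initial point. The augmented problem of [17, Section 6] depends on $\sigma$ through more than the directions of its inequalities, so our averaging argument does not apply to it. We do not know whether nearly cubic average cost is possible without an initial point.

We have counted exact operations on real numbers and make no claim about bit complexity. The powers of the logarithm are large, and we have not tried to reduce them.

## Appendix A

**Proof of Proposition 2.1.** (a) The imaginary part of a solution lies in $\mathcal M$. By (2.2),

$$0\le(\operatorname{Im}x)^T\operatorname{Im}z=-\mu\sum_i(\operatorname{Im}x_i)^2/|x_i|^2.$$

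So the solution is real. It belongs to $W_\sigma$, where $\sigma$ is the sign vector of $x$, and it is the central point there.

(b) Suppose that the bound fails along a sequence of solutions, and put $\kappa=1+|\mu|$. Passing to a subsequence, assume that each coordinate divided by $\kappa$ either is bounded or tends to infinity in modulus. Let $I$ and $J$ index the unbounded ratios for $x$ and $z$. Then $z_I\to0$ and $x_J\to0$, so $I$ and $J$ are disjoint.

Let $\mathcal M_0$ consist of the $(\xi,\zeta)$ in the complexification of $\mathcal M$ with $\xi$ supported in $I$ and $\zeta$ supported in $J$. For such a pair, $\bar\xi^TQ\xi=\bar\xi^T\zeta=0$. Hence $Q\xi=0$, and $\zeta$ lies in the row space of $A$. It follows that $\xi^Tz$ and $\zeta^Tx$ are constant on the complexification of $\mathcal F$. Both tend to zero along the sequence, so both vanish identically.

A point of the complexified $\mathcal F$ is determined modulo $\mathcal M_0$ by the coordinates $x_i$, $i\notin I$, and $z_j$, $j\notin J$. These coordinates are $O(\kappa)$. We can therefore write each term of the sequence as $(\xi,\zeta)+(x',z')$, with $(\xi,\zeta)\in\mathcal M_0$ and $(x',z')=O(\kappa)$. Then

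$$|I|\,\mu=x_I^Tz_I=x_I'^Tz_I=\mu\sum_{i\in I}x_i'/x_i.$$

The last sum tends to zero, so $I$ is empty. In the same way $J$ is empty, which is a contradiction.

(c) By (b), the solution set for each $\mu\ne0$ is a bounded complex algebraic set, and hence is finite. Outside a finite set of values of $\mu$, the solutions therefore form a constant number of distinct, locally holomorphic branches. By (a), this number is $|\Sigma|$. The product $\mathcal N_f$ is single-valued and holomorphic outside that finite set, and by (b) it is $O((1+|\mu|)^{k|\Sigma|})$. Its singularities are removable, and Liouville's theorem completes the proof. □
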